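\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\newtheorem{thm}{\sc Theorem}[section]
\newtheorem{cor}{\sc Corollary}[section]
\newtheorem{assum}{\sc Assumption}[section]
\newtheorem{lem}{\sc Lemma}
\newtheorem{prop}[lem]{\sc Proposition}
\renewcommand{\thelem}{A.\arabic{lem}}
\theoremstyle{definition}
\newtheorem{rema}{\sc Remark}[section]
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\wt}{\operatorname{wt}}
\title{Linear Independence of Partially Observed Poisson Graphs\\ and Likelihood Ratio Tests under Hidden Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Causal conclusions from a log-linear Poisson directed acyclic graph usually rest on three assumptions: no variable is hidden, the sample comes from one population, and pathways do not cancel. We remove all three for Poisson graphs with finite exponential moments, at every parameter value. Our main theorem says that the observed laws of distinct graphs with any finite number of hidden nodes are linearly independent, once childless hidden nodes are deleted and duplicate ones are merged. It requires only that edges leaving hidden nodes be negative. A pooled observational distribution therefore determines the number of populations, the whole graph of each, and every interventional distribution. We also prove that every graph with negative coefficients is faithful, and that with arbitrary signs a single graph is identifiable within an explicit parameter set of full measure. In fixed dimension, this yields likelihood ratio tests for directed linkages and pathways with chi-square limits under unknown hidden structure. The main proof combines the Borel transform with the finiteness theorem for unit equations.

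\textbf{Keywords:} Poisson directed acyclic graph, Hidden variables, Finite mixtures, Faithfulness, Likelihood ratio test.
\end{abstract}

\section{Introduction}
A directed acyclic graph (DAG) with Poisson conditional distributions is a standard model for causal relations among counts. Its user wants to know whether a given arrow, or chain of arrows, is present. Three things can make the answer misleading. An unrecorded variable may create the dependence. The sample may pool populations with different graphs. A pathway may be present but cancelled by another. In this paper we show that, for a large class of log-linear Poisson graphs, the observed distribution resolves the first two problems and the third cannot occur.

Poisson DAGs can be learned from overdispersion \citep{PR15,PP19}, by discrete score matching \citep{SPP26}, or by continuous optimization \citep{DLA26}. For inference, \citet{LSP20} introduced constrained likelihood ratio tests of linkages and pathways in Gaussian graphs. \citet{CLW25}, our starting point, proposed such tests for Poisson graphs in which every node is observed. Their basketball example pools five players in each group and omits variables such as the opponent, so both pooling and confounding are at issue. Their simulations use negative coefficients, nearly all equal to $-0.5$. A theory covering these designs must allow tied coefficients, which generic arguments exclude.

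Identifiability is much harder with hidden nodes. Linear non-Gaussian models generally retain a finite ambiguity \citep{HSKP08}. Other results give criteria for a known graph \citep{SD25}, or require latent variables to have suitable observed children \citep{LG25}. For counts, \citet{ZL26} use interventions, and confounded three-variable structures have been studied in thinning models; see the account in \citet{GCH26}. Faithfulness is known to hold for typical parameters in many families \citep{Meek95,BFM24}, which does not settle it at any particular parameter.

In this work we prove that the observed laws of Poisson graphs are linearly independent whenever the edges leaving hidden nodes are negative. Hidden nodes may be confounders, mediators or ancestors at any depth, and their number is unknown. Edges leaving observed nodes may have either sign, and there is no exceptional parameter set. The same method proves faithfulness for all graphs with negative coefficients and gives an explicit condition for a nonsingular information matrix. A separate argument treats arbitrary signs at generic parameters.

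The closest precedents concern deterministic neural networks. \citet{Fef94} reconstructs a generic network from the complex singularities of its output, and \citet{VB21} study identifiability up to the symmetries of the nonlinearity. We borrow the idea of reading a network from singularities. The merging of twins follows \citet{Lov06}, and the link between linear independence and finite mixtures is due to \citet{YS68}.

Section 2 states the identification theorems. Section 3 develops the tests, Section 4 gives examples, and Section 5 concludes. The proofs are in the Appendix.

\section{Poisson Directed Acyclic Graph with Hidden Nodes}
Write $\N=\{0,1,\dots\}$. A \emph{network} $\cN$ has a finite node set $V=O\cup H$, split into observed and hidden nodes, real intercepts $a_j$, and real coefficients $\beta_{ij}$ whose support $E$ is acyclic. The counts are generated in a topological order by
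\begin{equation}\label{model}
X_j\mid\text{earlier nodes}\sim\text{Poisson}(\lambda_j),\qquad \log\lambda_j=\eta_j=a_j+\sum_{i\in V}\beta_{ij}X_i .
\end{equation}
Let $P_{\cN}$ be the law of $X_O$. Two networks are \emph{isomorphic} if they differ only in the labels of their hidden nodes. A network is \emph{admissible} if $\beta_{gj}\le0$ for all $g\in H$ and $j\in V$. It is \emph{inhibitory} if all its coefficients are nonpositive.

Two operations change neither $P_{\cN}$ nor the law of $X_O$ under any intervention on observed nodes. The first deletes a hidden node without children. The second applies to hidden \emph{twins} $g\ne g'$, meaning that $\beta_{ig}=\beta_{ig'}$ and $\beta_{gi}=\beta_{g'i}$ for all $i$. It replaces them by the single node $X_g+X_{g'}$, with intercept $\log(e^{a_g}+e^{a_{g'}})$. A network is \emph{reduced} if neither operation applies. Repeating the operations turns any network into a reduced one.

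\begin{thm}[Linear independence]\label{main}
Let $\cN_1,\dots,\cN_r$ be pairwise non-isomorphic reduced admissible networks with the same observed set $O$. Then $P_{\cN_1},\dots,P_{\cN_r}$ are linearly independent.
\end{thm}

Subtracting two representations of one law gives the following.

\begin{cor}[Identifiability]\label{ident}
Two admissible networks have the same observed law if and only if they reduce to isomorphic networks. More generally, a finite mixture $\sum_i c_iP_{\cN_i}$ of networks as in Theorem \ref{main}, with all $c_i>0$, determines the number of components, their weights, and each $\cN_i$ up to isomorphism. In particular it determines the effect of every intervention on observed nodes in every component.
\end{cor}

\begin{rema}
Expanding each factor $e^{-\lambda_j}$ writes $P_{\cN}$ in terms of the partition function of an auto-Poisson field \citep{Bes74} with some negative activities. Its Borel transform has singularities at sums of rates. The unit equation theorem shows that most sums of maximal length can be formed in only one way. A linear relation among partition functions then gives a relation among smaller ones, and induction applies. The negative activities reveal the directions of the edges.
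\end{rema}

\begin{rema}
The inhibitory networks are exactly those in which every count has a finite exponential moment, the kind of condition used in high-dimensional theory \citep{PR15,DLA26}. Indeed, their rates are bounded. Conversely, let $j$ be the first node with some $\beta_{ij}>0$. With probability at least $ce^{a_it}/t!$ we have $X_i=t$ while all other predecessors of $j$ vanish. On this event $e^{sX_j}$ has mean $\exp\{(e^s-1)e^{a_j+\beta_{ij}t}\}$, so $Ee^{sX_j}=\infty$ for every $s>0$.
\end{rema}

\begin{thm}[Faithfulness at every parameter]\label{faith}
Let $\cN$ be inhibitory and let $A,B,S$ be disjoint sets of nodes. If $X_A$ and $X_B$ are independent given $X_S=x_S$ for even one value $x_S$, then $S$ d-separates $A$ and $B$. In particular, if there is a directed path from $i$ to $j$, the law of $X_j$ under $\mathrm{do}(X_i=t)$ depends on $t$.
\end{thm}

For arbitrary signs, call a network \emph{generic} if its intercepts are distinct and the nonzero coefficients entering each node are linearly independent over $\mathbb Q$. For each graph this excludes a Lebesgue null set of parameters.

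\begin{thm}[Arbitrary signs]\label{generic}
Two reduced generic networks with the same observed law are isomorphic, whatever the signs of their coefficients.
\end{thm}

\section{Likelihood Ratio Tests for Linkages and Pathways}
We now observe $n$ independent copies of $X_O$ from one network. Fix $O$, an integer $q$ and constants $0<b_0<b_1$. Let $\Theta$ consist of the networks with at most $q$ hidden nodes, all parameters in $[-b_1,b_1]$, and coefficients in $[-b_1,-b_0]$ on the edges leaving hidden nodes. It is a finite union of compact \emph{boxes}, one for each choice of hidden nodes, topological order and edges leaving hidden nodes.

Positive edges can make moments infinite, so we work with a finite table. Its cells are the points of $\{0,\dots,M\}^O$ and one cell for all other outcomes. Let $\pi(\theta)$ be the vector of cell probabilities and $l(\theta)$ the multinomial log-likelihood.

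\begin{thm}[A finite table suffices]\label{table}
There is $M_0=M_0(|O|,q,b_0,b_1)$ such that the following hold for every $M\ge M_0$.
\begin{itemize}
\item[(i)] If $\theta,\theta'\in\Theta$ and $\pi(\theta)=\pi(\theta')$, then $P_\theta=P_{\theta'}$.
\item[(ii)] Within a box, if a directional derivative of $\pi$ vanishes at $\theta$, so does that of $P_\theta(x)$ for every $x$.
\item[(iii)] There are $C,\gamma>0$ with $\max_{i,j\in O}|\beta_{ij}-\beta'_{ij}|\le C\|\pi(\theta)-\pi(\theta')\|_2^{\gamma}$ for all $\theta,\theta'\in\Theta$.
\end{itemize}
\end{thm}
We fix $M\ge M_0$ for the rest of this section.

\subsection{Test of Graph Linkages}
Let $F$ be a set of links between observed nodes, and let $H_0$ state that $\beta_{ij}=0$ for all $(i,j)\in F$. Let $\hat\cG$ be the graph, hidden nodes included, of a maximizer over $\Theta$ of $l(\theta)-(|V|+|E|)\log n$. Let $\Theta(\cG)$ consist of the members of $\Theta$ that have the nodes of $\cG$ and no edges outside $\cG$. Define
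\[
lr=\sup_{\Theta(\hat\cG\cup F)}l-\sup_{\Theta(\hat\cG\setminus F)}l .
\]
Let $\theta^0$ be the true network, with graph $\cG^0$ and edge set $E^0$. Following \citet{LSP20}, let $D^0$ be the set of links $e\in F$ for which $E^0\cup\{e\}$ is acyclic.

\begin{assum}[Regular point]\label{reg}
The network $\theta^0\in\Theta$ is reduced and its parameters lie in $(-b_1,b_1)$. The coefficients of the edges leaving its hidden nodes are distinct and less than $-b_0$.
\end{assum}

\begin{thm}[Null distribution]\label{wilks}
Under Assumption \ref{reg}, $\hat\cG$ equals $\cG^0$ up to hidden labels with probability tending to one. If also $H_0$ holds and $E^0\cup D^0$ is acyclic, then $2lr\xrightarrow{d}\chi^2_{|D^0|}$. If $D^0$ is empty, then $P(lr=0)\to1$.
\end{thm}
By the first statement, the degrees of freedom may be computed from $\hat\cG$.

\subsection{Test of a Directed Pathway}
Let $F$ be a directed path through observed nodes, and let $H_0$ state that some link of $F$ is absent. Write $lr_e$ for the statistic of the single link $e$. We reject when $\min_{e\in F}2lr_e>\chi^2_{1,1-\alpha}$. Applying Theorem \ref{wilks} to one absent link gives the following.

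\begin{cor}
Under Assumption \ref{reg} and $H_0$, the upper limit of the rejection probability is at most $\alpha$.
\end{cor}
In an inhibitory network, Theorem \ref{faith} shows that a pathway which is present gives its first node a causal effect on its last.

\subsection{Power analysis}
\begin{thm}[Limiting power]\label{power}
Both tests have power tending to one at every fixed alternative satisfying Assumption \ref{reg}. Let $\theta^0$ satisfy all hypotheses of Theorem \ref{wilks}, with $D^0\neq\emptyset$, and let $\delta$ be supported on $D^0$. Under $\theta^0+n^{-1/2}\delta$, the statistic $2lr$ converges to a noncentral $\chi^2_{|D^0|}$ with noncentrality $\delta^T\mathcal I\delta$, where $\mathcal I$ is positive definite.
\end{thm}

These limits are pointwise. For a guarantee that is uniform and allows ties, let $\hat\pi$ be the observed cell frequencies. Reject either null hypothesis when no $\theta\in\Theta$ satisfying it has $\|\pi(\theta)-\hat\pi\|_2\le(\alpha n)^{-1/2}$.

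\begin{thm}[Uniform guarantee]\label{uniform}
This test has level $\alpha$ for every $n$, uniformly over $\Theta$. Its power is at least $1-\alpha$ if $|\beta_e|>C\{4/(\alpha n)\}^{\gamma/2}$ for some $e\in F$ in the linkage problem, or for all $e\in F$ in the pathway problem.
\end{thm}

\section{Examples}
\emph{Example 1 (One observed node).} Take a chain with all coefficients $-0.5$, as in \citet{CLW25}, and record only its last node. By Corollary \ref{ident}, the law of this one count determines the length of the chain and all its parameters, and excludes every other reduced admissible network. This remains true when finitely many different chains are pooled.

\emph{Example 2 (The cost of many hidden nodes).} Take a chain of $q$ hidden nodes followed by observed nodes $i\to j$, with all intercepts $a$ and all coefficients $-c<0$. Its transition kernel $K$ is reversible for $\varpi(x)\propto\exp(ax+e^{a-cx})/x!$, because
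\[
\varpi(x)K(x,y)\propto e^{a(x+y)-cxy}/(x!\,y!).
\]
Also $K(x,0)\ge\exp(-e^a)$. By coupling, $(X_i,X_j)$ is within $\epsilon_q=\{1-\exp(-e^a)\}^q$ of an exchangeable pair in total variation. Comparing with the chain that ends in $j\to i$, every level $\alpha$ test of $\beta_{ij}=0$ has power at most $\alpha+2n\epsilon_q$. So the required sample size can be exponential in $q$, and Theorem \ref{uniform} needs a bound on $q$ although Theorem \ref{main} does not.

\section{Conclusion}
For admissible Poisson graphs, deleting childless hidden nodes and merging twins account for all observational equivalences, even after pooling. Inhibitory graphs are always faithful, and linkages can be tested without knowing the hidden structure.

These results have limits. When hidden nodes have positive edges, we compare only single generic networks; we have not proved Theorem \ref{main} for all signs. Identification uses the exact form \eqref{model} for the hidden nodes as well as the observed ones. Section 3 is a fixed-dimensional theory, and it gives neither explicit values of $M_0,C,\gamma$ nor an efficient algorithm.

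\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\subsection*{Analytical details}

A \emph{field} $\cA$ of dimension $d$ is a finite set of sites with \emph{activities} $z_\alpha\in\R\setminus\{0\}$, \emph{loadings} $w_\alpha\in(-\infty,0]^d$, and symmetric \emph{couplings} $J_{\alpha\omega}\le0$ with $J_{\alpha\alpha}=0$. For $\nu\in\N^{\cA}$ put
\[
\wt(\nu)=\prod_\alpha\frac{z_\alpha^{\nu_\alpha}}{\nu_\alpha!}\exp\Big(\frac12\sum_{\alpha,\omega}J_{\alpha\omega}\nu_\alpha\nu_\omega\Big),\qquad
Z_{\cA}(t)=\sum_\nu\wt(\nu)\exp\Big(t\cdot\sum_\alpha\nu_\alpha w_\alpha\Big).
\]
The series converges absolutely for all $t\in\mathbb C^d$. Neighbours, components and independent sets refer to the graph of nonzero couplings. An isomorphism is a bijection of sites preserving $z$, $w$ and $J$.

Two sites are \emph{twins} if they have the same loading and the same row of $J$. Merging twins and adding their activities preserves $Z_{\cA}$, by the binomial theorem. A component is \emph{loaded} if one of its sites has a nonzero loading. The function $Z_{\cA}$ factors over components, and unloaded components contribute constants. A field is \emph{reduced} if it has no twins and every component is loaded. The empty field is reduced and has $Z=1$.

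\begin{prop}\label{key}
The functions $t\mapsto e^{s\cdot t}Z_{\cA}(t)$ on $\N^d$, indexed by $s\in\R^d$ and by the isomorphism classes of reduced fields of dimension $d$, are linearly independent.
\end{prop}

The proof uses two lemmas. The first rests on the unit equation theorem \citep[Theorem 1.1]{ESS02}: if $\Gamma$ is a finitely generated subgroup of $\mathbb C^*$, then $x_1+\dots+x_m=1$ has only finitely many solutions in $\Gamma^m$ with no vanishing nonempty subsum.

\begin{lem}\label{unit}
Let $\Gamma\subset\R^*$ be a finitely generated group containing $-1$, and let $k\ge1$. There is a finite set $\mathcal E\subset\Gamma$, containing $1$, with the following properties. Call $\gamma\in\Gamma^k$ \emph{separated} if $\gamma_j/\gamma_l\notin\mathcal E$ for all $j\ne l$.
\begin{itemize}
\item[(i)] If $\gamma$ is separated, every representation of $\sum_j\gamma_j$ as a sum of at most $k$ elements of $\Gamma$ is a permutation of $\gamma$.
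\item[(ii)] Let $\Gamma_0\subset\Gamma$ be bounded, with no nonzero accumulation point, and let $K$ be the set of sums of $k$ elements of $\Gamma_0\cup\{0\}$. If $\gamma\in\Gamma_0^k$ is separated, then $\sum_j\gamma_j$ is isolated in $K$.
\end{itemize}
\end{lem}
\begin{proof}
Let $\mathcal E$ consist of $1$ and all ratios of two terms in a minimal vanishing sum of at most $2k$ elements of $\Gamma$. It is finite by the unit equation theorem.

Split an identity $\sum\gamma_j-\sum\gamma'_l=0$ into minimal vanishing sums. By separation, none contains two of the $\gamma_j$. The $k$ sums containing a $\gamma_j$ each need a term $-\gamma'_l$, and there are at most $k$ such terms. This proves (i).

For (ii), take a sequence in $K$ converging to $\sum\gamma_j$, and pass to a subsequence along which each of the $k$ summands converges. A summand with a nonzero limit is eventually constant. By (i) all $k$ limits are nonzero, so the subsequence is eventually constant.
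\end{proof}

\begin{lem}\label{borel}
Let $K\subset\R$ be bounded and countable, $W\ge1$ an integer and $\varepsilon>0$. Let $f_\rho$, $\rho\in K$, be entire functions with
\[
\sum_\rho|f_\rho(u)|\le Ce^{\varepsilon|u|^W},\qquad\sum_\rho f_\rho(u)e^{\rho u^W}=0\qquad(u\in\mathbb C).
\]
If $\rho_0\in K$ and $\operatorname{dist}(\rho_0,K\setminus\{\rho_0\})>2\varepsilon$, then $f_{\rho_0}=0$.
\end{lem}
\begin{proof}
Write $f_\rho(u)=\sum_{r=0}^{W-1}u^rg_{\rho,r}(u^W)$ and average over the $W$th roots of unity. For each $r$, the functions $g_{\rho,r}$ satisfy the hypotheses with $W=1$. So assume $W=1$, and let $f_\rho(u)=\sum_mf_{\rho,m}u^m$.

Cauchy's formula on $|u|=m/\varepsilon$ and Stirling's formula give $m!\sum_\rho|f_{\rho,m}|\le C'(m+1)\varepsilon^m$. Hence
\[
B_0(\zeta)=\sum_m\frac{m!f_{\rho_0,m}}{(\zeta-\rho_0)^{m+1}},\qquad
B_1(\zeta)=\sum_{\rho\ne\rho_0}\sum_m\frac{m!f_{\rho,m}}{(\zeta-\rho)^{m+1}}
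\]
are holomorphic on $\{|\zeta-\rho_0|>\varepsilon\}$ and $\{\operatorname{dist}(\zeta,K\setminus\{\rho_0\})>\varepsilon\}$ respectively. These two sets cover $\mathbb C$. Their intersection is connected, since $K$ is real and bounded.

The Laplace transform of the assumed identity gives $B_0+B_1=0$ for large real $\zeta$, and hence on the whole intersection. So $B_0$ extends to an entire function vanishing at infinity. By Liouville's theorem $B_0=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
Let $\mu_{s,\cA}$ be the finite signed measure that puts mass $\wt(\nu)$ at $s+\sum_\alpha\nu_\alpha w_\alpha$ for each $\nu$. Then $\int e^{y\cdot t}d\mu_{s,\cA}(y)=e^{s\cdot t}Z_{\cA}(t)$. The coordinates $e^{y_j}$ are bounded on the support. By the Weierstrass theorem, linear relations among the functions on $\N^d$ are therefore the same as linear relations among the measures.

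We show by induction on $r$, for all $d$ at once, that the measures of reduced fields with at most $r$ sites are independent. For $r=0$ they are distinct point masses. Suppose that
\begin{equation}\label{rel}
\sum_ic_i\mu_{s_i,\cA_i}=0,
\end{equation}
where all $c_i\ne0$, the pairs $(s_i,\cA_i)$ are distinct up to isomorphism, and the largest field has $r\ge1$ sites.

\emph{Step 1: one complex variable.} The $s_i$ and the loadings generate a free abelian group $L\subset\R^d$ of finite rank. The homomorphisms $L\to\R$ that are positive on all nonzero loadings form an open cone, which contains $y\mapsto-\sum_jy_j$. Choose in this cone an integer-valued $\varphi$ taking distinct values on distinct loadings. Let $w^*$ be the loading that maximizes $\varphi$, and let $W=\varphi(w^*)\ge1$. For fixed $t\in\R^d$ and $u\ne0$ define
\[
\chi_u(y)=u^{\varphi(y)}\exp\{y\cdot t-\varphi(y)\,w^*\!\cdot t/W\}.
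\]
Then $\chi_u(y+y')=\chi_u(y)\chi_u(y')$ and $\chi_u(w^*)=u^W$. For every other loading $w$, $\chi_u(w)$ is a monomial in $u$ of degree between $0$ and $W-1$.

Let $T_i$ be the set of sites of $\cA_i$ with loading $w^*$. Let $k\ge1$ be the largest size of an independent subset of any $T_i$. Let $\Gamma$ be generated by $-1$, all activities and all numbers $e^{J_{\alpha\omega}}$. Let $\Gamma_0$ consist of all numbers $z_\alpha\exp(\sum_\omega J_{\alpha\omega}\nu_\omega)$ arising in any of the fields. Since $J\le0$, this set is bounded and accumulates only at $0$. Take $\mathcal E$ and $K$ from Lemma \ref{unit}.

\emph{Step 2: expansion in exponentials.} Fix a large integer $R$ and consider one field, dropping its index. Classify configurations by the set $D=\{\alpha\in T:\nu_\alpha\ge R\}$. Let $I=I(D)$ be the set of sites of $D$ with no neighbour in $D$. It is independent, so $|I|\le k$. For $\nu$ vanishing on $I$ put
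\[
\gamma_\alpha(\nu)=z_\alpha\exp\Big(\sum_\omega J_{\alpha\omega}\nu_\omega\Big),\qquad\Omega(\nu)=\wt(\nu)\prod_\omega\chi_u(w_\omega)^{\nu_\omega}.
\]
Write $p_R(v)=\sum_{m<R}v^m/m!$. Summing over the coordinates in $I$ gives
\begin{equation}\label{expand}
\int\chi_u\,d\mu_{s,\cA}=\chi_u(s)\sum_{D\subseteq T}\sum_\nu\Omega(\nu)\prod_{\alpha\in I(D)}\Big\{e^{\gamma_\alpha(\nu)u^W}-p_R\big(\gamma_\alpha(\nu)u^W\big)\Big\}.
\end{equation}
Here $\nu$ is zero on $I$, at least $R$ on $D\setminus I$, less than $R$ on $T\setminus D$, and unrestricted off $T$.

Let $c>0$ be a lower bound for all nonzero $|J_{\alpha\omega}|$. Each site of $D\setminus I$ has a neighbour in $D\setminus I$. The exponential factor in $\wt(\nu)$ is therefore at most $\exp(-\frac12cR\sum_{\omega\in D\setminus I}\nu_\omega)$, and
\[
\sum_\nu|\Omega(\nu)|\le Q_R(|u|)\exp\big\{Ce^{-cR/2}|u|^W+C(1+|u|)^{W-1}\big\},
\]
where $Q_R$ is a polynomial and $C$ does not depend on $R$.

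Multiply out the products in \eqref{expand} and insert the result in \eqref{rel}. After multiplying by a power $u^{m_0}$ that clears the poles of the $\chi_u(s_i)$, we obtain
\[
\sum_{\rho\in K}f_\rho(u)e^{\rho u^W}=0
\]
with entire functions $f_\rho$. For any $\varepsilon>0$ and all large $R$, we have $\sum_\rho|f_\rho(u)|\le C_Re^{\varepsilon|u|^W}$.

\emph{Step 3: separated exponents.} Let $\gamma\in\Gamma_0^k$ be separated and let $\rho=\sum_j\gamma_j$. By Lemma \ref{unit}(ii) and Lemma \ref{borel}, $f_\rho=0$ for all large $R$.

We now compute $f_\rho$. By Lemma \ref{unit}(i), a term contributes only if $|I|=k$, the exponential is chosen in all $k$ factors, and $(\gamma_\alpha(\nu))_{\alpha\in I}$ is a permutation of $\gamma$. By maximality of $k$, every $\omega\in T\setminus I$ has a neighbour $\alpha\in I$. This forces $D=I$. It also gives $\min_j|\gamma_j|\le|z_\alpha|e^{-c\nu_\omega}$, so the restriction $\nu_\omega<R$ holds automatically for large $R$.

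At $u=e^{w^*\cdot t/W}$ we have $\chi_u(y)=e^{y\cdot t}$. The entries of $\gamma$ are distinct, so $f_\rho=0$ yields
\begin{equation}\label{residue}
\sum_ic_i\sum_{\boldsymbol\alpha}\ \sum_{\nu:\ \gamma_{\alpha_j}(\nu)=\gamma_j\ \forall j}\wt(\nu)\exp\Big\{t\cdot\Big(s_i+\sum_\omega\nu_\omega w_\omega\Big)\Big\}=0\qquad(t\in\R^d).
\end{equation}
Here $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_k)$ runs over the ordered independent $k$-subsets of $T_i$, and $\nu$ vanishes on $\boldsymbol\alpha$.

\emph{Step 4: smaller fields.} Delete the sites $\boldsymbol\alpha$ from $\cA_i$, and give each remaining site $\omega$ the loading $(w_\omega,J_{\alpha_1\omega},\dots,J_{\alpha_k\omega})$. This defines a field $\cA_{i,\boldsymbol\alpha}$ of dimension $d+k$. Twins in it would be twins in $\cA_i$. Each of its components either is a component of $\cA_i$ or contains a neighbour of some $\alpha_j$. Hence it is reduced.

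Put $s_{i,\boldsymbol\alpha}=(s_i,\log|z_{\alpha_1}|,\dots,\log|z_{\alpha_k}|)$. Fix a vector $\sigma=(\operatorname{sign}z_{\alpha_j})_j$ that occurs for some $(i,\boldsymbol\alpha)$, and define
\[
\bar\mu=\sum_{(i,\boldsymbol\alpha)\text{ with signs }\sigma}c_i\,\mu_{s_{i,\boldsymbol\alpha},\cA_{i,\boldsymbol\alpha}}.
\]
The pair $(s_{i,\boldsymbol\alpha},\cA_{i,\boldsymbol\alpha})$ determines $i$, because the deleted sites can be restored from it, $\sigma$ and $w^*$. After isomorphic terms are collected, each coefficient is thus a positive integer times some $c_i$. By the induction hypothesis, $\bar\mu\ne0$.

By \eqref{residue}, $\bar\mu$ has no mass at a point $(y,m)\in\R^d\times\R^k$ for which $(\sigma_je^{m_j})_j$ is separated. Let $S_{jl}$ denote multiplication of a measure by $e^{m_j-m_l}$. Then
\begin{equation}\label{kill}
\prod_{j\ne l}\ \prod_{\kappa\in\mathcal E}\big(S_{jl}-|\kappa|\big)\,\bar\mu=0 ,
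\end{equation}
where the product is the identity if $k=1$.

Consider the reduced fields of dimension $d+k$ with fewer than $r$ sites in which, for all $j\ne l$, some site has different loadings in coordinates $d+j$ and $d+l$. By induction their measures $\mu_{s,\cA}$ form a basis of their span $\mathcal V$. Since $\alpha_j$ and $\alpha_l$ are not twins, $\bar\mu\in\mathcal V$.

The operator $S_{jl}$ sends a basis element to a nonzero multiple of another, in which each $z_\omega$ is multiplied by $\exp(w_{\omega,d+j}-w_{\omega,d+l})$. This permutes the basis. There is no finite orbit, because under iteration some activity tends to $0$ or to $\pm\infty$. In a nonzero finite combination, look at the last basis element that occurs in some orbit: its successor survives when $S_{jl}-|\kappa|$ is applied. So every factor in \eqref{kill} is injective on $\mathcal V$. This gives $\bar\mu=0$, a contradiction.
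\end{proof}

\paragraph{The field of a network.}
Let $\cN$ be admissible, with no childless hidden node. Expanding each $e^{-\lambda_j}$ writes the probability of a full configuration $X=(x,h)$ as
\begin{equation}\label{series}
\sum_{m\in\N^V}\prod_{j\in V}\frac{(-1)^{m_j}e^{(X_j+m_j)\eta_j}}{X_j!\,m_j!}.
\end{equation}
By admissibility the sum over $(h,m)$ converges absolutely. With $x!=\prod_jx_j!$ it gives
\begin{equation}\label{field}
x!\,P_{\cN}(x)=\exp\Big(\sum_{j\in O}a_jx_j+\sum_{i,j\in O}\beta_{ij}x_ix_j\Big)Z(x).
\end{equation}
Here $Z$ has the form $Z_{\cA}$, with a positive site $g^+$ carrying $h_g$ for each $g\in H$, and a negative site $j^-$ carrying $m_j$ for each $j\in V$:
\begin{gather*}
z_{g^+}=e^{a_g},\quad w_{g^+}=(\beta_{ig}+\beta_{gi})_{i\in O},\qquad z_{j^-}=-e^{a_j},\quad w_{j^-}=(\beta_{ij})_{i\in O},\\
J_{g^+g'^+}=\beta_{gg'}+\beta_{g'g},\qquad J_{g^+j^-}=\beta_{gj},\qquad J_{j^-j'^-}=0 .
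\end{gather*}
Suppose no positive edge leaves $O_1\subseteq O$. Fix the coordinates of $x$ outside $O_1$ and absorb them in the activities. We then have a field of dimension $|O_1|$.

Every positive site has a negative neighbour, and no negative site does. So twins have the same sign, and their activities cannot cancel. Merging each class of twins and discarding the unloaded components gives a reduced field. This changes $Z$ by a constant factor, which is nonzero because $Z>0$.

\subsection*{Technical proofs}
A function of $t\in\N$ is \emph{negligible} if it is $O(e^{-Mt})$ for every $M$. A \emph{Dirichlet series} is a sum $\sum_mc_me^{-mt}$ with $\sum|c_m|<\infty$, having finitely many exponents $m$ below any bound. Its first nonzero term dominates as $t\to\infty$, so a negligible Dirichlet series is zero. For $d=1$, every $e^{st}Z_{\cA}(t)$ is a Dirichlet series. For an observed node $k$ we write $x=(\xi,t)$, where $t=x_k$.

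\begin{lem}\label{explode}
Let $\cN$ be admissible and let a positive edge leave $k\in O$. Then one of the following holds.
\begin{itemize}
\item[(i)] $t!P_{\cN}(\xi,t)$ is negligible for every $\xi$ with positive entries.
\item[(ii)] There is an admissible network $\cN^0$, with fewer hidden nodes and no positive edge leaving $k$, such that $t!(P_{\cN}-P_{\cN^0})(\xi,t)$ is negligible for every $\xi$.
\end{itemize}
\end{lem}
\begin{proof}
Go through the nodes in topological order. Call $j$ \emph{silent} if it has an exploding parent, \emph{exploding} if it is not silent and $\beta_{kj}>0$, and \emph{ordinary} otherwise. The first positive child of $k$ is exploding, and $k$ is ordinary.

Fix $\xi$, and generate the hidden nodes with the observed values held at $(\xi,t)$. Then $t!P_{\cN}(\xi,t)$ is the expectation of $t!\prod_{j\in O}e^{-\lambda_j}\lambda_j^{x_j}/x_j!$. Ordinary nodes have rates bounded uniformly in $t$, so this integrand is at most $C^t$. For the same reason, for any $\delta>0$, all ordinary hidden counts are at most $\delta t$ outside an event of negligible probability.

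Take $\delta$ small and $t$ large, and proceed in order up to and including the first observed node that is not ordinary, if there is one. Outside an event of negligible probability, the following hold by induction, with positive constants $c,c'$.
\begin{itemize}
\item An exploding node has $\eta_j\ge ct$, because its hidden parents are ordinary or silent. If it is hidden, then $X_j\ge e^{ct}/2$.
\item A silent node has $\eta_j\le Ct-c'e^{ct}$, because its exploding parent is hidden and so acts negatively. If it is hidden, then $X_j=0$.
\end{itemize}
If some observed node is not ordinary, the first such $j$ makes the integrand negligible when $\xi_j\ge1$. This gives (i).

Otherwise let $\cN^0$ be obtained by deleting all nodes that are not ordinary. Ordinary nodes have no exploding parents. The two networks can therefore be coupled so that their integrands agree whenever all silent counts vanish. This gives (ii).
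\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Call a subset of $\N^O$ \emph{thin} if it lies in the zero set of a nonzero finite sum $\sum_vc_ve^{v\cdot x}$ with $v\in\R^O$. Distinct exponentials are linearly independent on $\N^O$, and a product of nonzero sums is nonzero. So $\N^O$ is not thin, and finite unions of thin sets are thin. The set where some coordinate is zero is thin. Also, given a thin set, for every $\xi$ outside some thin set the point $(\xi,t)$ avoids it for all large $t$. To see this, consider the coefficient of the largest exponential in $t$.

We prove that no relation $\sum_ic_iP_{\cN_i}=0$, with at least one term and all $c_i\ne0$, holds outside a thin set. We use lexicographic induction on $(\bar h,|O|)$, where $\bar h$ is the largest number of hidden nodes. If $O=\emptyset$, the only reduced network is empty and the claim is clear. Otherwise let $\cN_1$ have $\bar h$ hidden nodes, and let $k$ be a sink of $\cN_1$. It is observed, because $\cN_1$ is reduced.

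\emph{Step 1: removing positive edges at $k$.} Apply Lemma \ref{explode} to each network with a positive edge leaving $k$. In case (i) drop the network. In case (ii) replace it by a reduction of $\cN^0$. Then collect isomorphic terms. The coefficient of $\cN_1$ is unchanged, because the replacements have fewer than $\bar h$ hidden nodes.

For $\xi$ outside a thin set, $t!$ times the new combination is negligible. By \eqref{field} it is a Dirichlet series, so it vanishes for all $t\in\N$. We continue with this new relation.

\emph{Step 2: a common sink.} By \eqref{field} with $O_1=\{k\}$,
\[
t!\,P_{\cN_i}(\xi,t)=C_i(\xi)e^{s_i(\xi)t}Z_{\cA_i(\xi)}(t),
\]
where $s_i$ is affine and $\cA_i(\xi)$ is reduced. Only the activities of $\cA_i(\xi)$ depend on $\xi$, and they are finite exponential sums.

Let $\mathcal J$ be the set of $i$ such that $s_i\equiv s_1$ and one bijection is an isomorphism $\cA_i(\xi)\to\cA_1(\xi)$ for all $\xi$. There are finitely many bijections. Hence for $i\notin\mathcal J$, the $\xi$ with $s_i(\xi)=s_1(\xi)$ and $\cA_i(\xi)\cong\cA_1(\xi)$ form a thin set. Proposition \ref{key} now gives
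\begin{equation}\label{sub}
\sum_{i\in\mathcal J}c_iP_{\cN_i}=0\quad\text{outside a thin set.}
\end{equation}
A child $j$ of $k$ produces a negative site $j^-$ with nonzero loading. The field $\cA_1$ has no such site. So $k$ is a sink of $\cN_i$ for every $i\in\mathcal J$.

\emph{Step 3: deleting $k$.} Suppose $\cA_1$ is empty. In each network of \eqref{sub}, $k$ then has no hidden parent and has the same rate $e^{s_1(\xi)}$. Divide by its conditional probability and delete it. The networks remain reduced and pairwise non-isomorphic, which contradicts the induction hypothesis.

\emph{Step 4: revealing hidden nodes.} Suppose $\cA_1$ is not empty. Let $H_i^*$ be the set of hidden nodes $g$ of $\cN_i$ for which $g^+$ lies in a loaded component. This set is nonempty. A positive site of $\cA_i(\xi)$ is a class of such nodes, with activity
\[
\sum_{g\text{ in the class}}\exp\Big\{a_g+\sum_{j\in O\setminus\{k\}}(\beta_{jg}+\beta_{gj})\xi_j\Big\}.
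\]
The linear forms in $\xi$ appearing here are distinct. Indeed, nodes in one class have the same couplings to negative sites, and so the same outgoing coefficients. If their forms also agreed, their couplings and loadings would give the same incoming coefficients, making them twins in $\cN_i$.

The isomorphism of Step 2 therefore matches these exponentials one by one. This identifies each $H_i^*$ with $H^*=H_1^*$, preserving activities, loadings and couplings. Since \eqref{series} factors over components, these data and the merged negative sites determine the conditional law of $X_{H^*}$ given $X_O$. That law is thus the same for all $i\in\mathcal J$.

Multiply \eqref{sub} by this conditional law. We get a relation, outside a thin set, among the same networks with observed set $O\cup H^*$. They are still reduced, admissible and pairwise non-isomorphic, and they have fewer than $\bar h$ hidden nodes. This contradicts the induction hypothesis.
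\end{proof}

\begin{proof}[Proof of Theorem \ref{faith}]
Put $O=A\cup B\cup S$ and keep only $O$ and its ancestors, so that no hidden node is childless. Fix $x_S$ and suppress it in the notation. Independence gives
\[
P(x_A,x_B)P(0,0)=P(x_A,0)P(0,x_B).
\]
In \eqref{field}, $Z$ is bounded above on $\N^O$. Summing over $m$ first and keeping only $h=0$ gives $Z\ge\exp(-\sum_je^{a_j})$. Hence $\sum_{i\in A,j\in B}(\beta_{ij}+\beta_{ji})x_ix_j$ is bounded, and no edge joins $A$ and $B$. It follows that
\[
Z(x_A,x_B)Z(0,0)=Z(x_A,0)Z(0,x_B).
\]
The right side is the partition function of two disjoint copies of the field, one keeping only the $A$-loadings and the other only the $B$-loadings. On both sides twins have the same sign, so both fields can be reduced as above. By Proposition \ref{key} the reduced fields are isomorphic. Consequently no component of the original field has both a nonzero $A$-loading and a nonzero $B$-loading.

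Suppose $S$ does not d-separate $A$ and $B$. By \citet{LDLL90}, the moral graph of our ancestral set contains a path $i,g_1,\dots,g_l,j$ with $i\in A$, $j\in B$ and all $g_m$ hidden. Consecutive nodes of the path are adjacent in the DAG or have a common child.

If $l=0$, then $i$ and $j$ have a common child $c$, and $c^-$ has both kinds of loading. If $l\ge1$, consecutive sites $g_m^+$ are joined directly or through some $c^-$, so they lie in one component. That component has a nonzero $i$-loading, at $g_1^+$ or at $c^-$ for a common child $c$ of $i$ and $g_1$. Likewise it has a nonzero $j$-loading. Both cases are contradictions.

For the last assertion, delete the edges entering $i$ and take $A=\{i\}$, $B=\{j\}$ and $S=\emptyset$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{generic}]
Let $U$ be a set of non-descendants of a node $k\notin U$. For $0<s<1$,
\[
E\{(1-s)^{X_k}\mid X_U\}=E(e^{-s\lambda_k}\mid X_U).
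\]
So the law of $(X_U,X_k)$ determines that of $(X_U,\eta_k)$, as in \citet{Tei61}.

Given $X_U=x$, the atoms of $\eta_k$ form the set $\Lambda=c+\mathcal M$. Here $c=a_k+\sum_{i\in U}\beta_{ik}x_i$, and $\mathcal M$ is the additive monoid generated by the coefficients of the parents outside $U$. By genericity these generators are free. Now $\mathcal M=\{m:m+\Lambda\subseteq\Lambda\}$, its generators are its nonzero indecomposable elements, and $c$ is unique because $\mathcal M\cap-\mathcal M=\{0\}$. Thus $a_k$ and all coefficients entering $k$ are determined. The counts of the parents outside $U$, labelled by their coefficients, are functions of $(X_U,\eta_k)$.

We use induction on the total number of nodes of the two networks $\cN$ and $\cN'$. The case $O=\emptyset$ is trivial. Let $k$ be a sink of $\cN$. Taking $U=\emptyset$ gives $a_k=a'_k$.

In each network consider the subnetwork formed by $O\setminus\{k\}$ and its ancestors, with observed set $O\setminus\{k\}$. Both are generic, and both are reduced, since a generic network has no twins with a child. The first omits $k$, so by induction they are isomorphic. If the second contained $k$, a node of $\cN$ other than $k$ would have intercept $a'_k=a_k$. Hence it does not, and $k$ is also a sink of $\cN'$.

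Now take $U=O\setminus\{k\}$. The coefficients entering $k$ agree in the two networks, and so do the joint laws of $X_U$ and the hidden parents of $k$. Delete $k$, regard those parents as observed, and apply the induction hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem \ref{table}]
For each box, the sum of \eqref{series} over $h$ converges locally uniformly on the set of complex parameters whose coefficients on edges leaving hidden nodes have negative real parts. This open set does not depend on $x$, and every $P_\theta(x)$ is holomorphic on it.

On a compact subset of an open set, the common zeros of any family of holomorphic functions are those of a finite subfamily \citep[Section 5.7]{Chi89}. Apply this to the functions $P_\theta(x)-P_{\theta'}(x)$ on each product of two boxes. Apply it also to $\delta\cdot\nabla P_\theta(x)$ on the product of each box with the unit ball. Taking $M_0$ to cover the finitely many $x$ obtained proves (i) and (ii).

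\L ojasiewicz's inequality \citep[Theorem 6.4]{BM88} states that if $f,g$ are real analytic near a compact box and $g$ vanishes on the box wherever $f$ does, then $|g|\le C|f|^{\kappa}$ there for some $C,\kappa>0$. Take $f=\|\pi(\theta)-\pi(\theta')\|_2^2$ and $g=\beta_{ij}-\beta'_{ij}$ with $i,j\in O$. The hypothesis holds by (i) and Corollary \ref{ident}, since reduction does not change $\beta_{ij}$. There are finitely many pairs of boxes, so (iii) follows.
\end{proof}

\begin{lem}[Nonsingular information]\label{fisher}
Let $\cN$ be reduced and admissible, with distinct coefficients on the edges leaving hidden nodes. Let $E'\supseteq E$ be acyclic, with every edge of $E'\setminus E$ leaving an observed node. Let $\delta$ be a direction in the intercepts and the coefficients on $E'$. If the derivative of $P_{\cN}(x)$ along $\delta$ vanishes for all $x$, then $\delta=0$.
\end{lem}
\begin{proof}
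Write $L_j=\delta_{0j}+\sum_i\delta_{ij}X_i$ for the derivative of $\eta_j$. We use induction on $(|H|,|O|)$, the empty network being trivial. Let $k$ be a sink of $E'$; it is observed.

If $k$ has no hidden parent, the derivative of $\log P_{\cN}(\xi,t)$ is $(t-\lambda_k)L_k(\xi)$ plus a function of $\xi$. So $L_k\equiv0$, and we delete $k$ and use induction.

Otherwise fix $\xi$. Let $\cA$ consist of the loaded components for $O_1=\{k\}$, and let $H^*\ne\emptyset$ be the hidden nodes whose positive sites lie in $\cA$. Every site of $\cA$ has a neighbour of the opposite sign, and the nonzero couplings between sites of opposite signs are distinct. So $\cA$ is reduced, and the identity is the only bijection of its sites that preserves signs and couplings.

Differentiation multiplies each term of \eqref{series} by $\sum_j(X_j+m_j)L_j$. This is a combination of monomials $\prod_{\alpha\in U}\nu_\alpha$, where $U$ is empty, a single site, or a pair $\{g^+,j^+\}$ or $\{g^+,j^-\}$ with $g\to j$ in $E$. Each nonempty $U$ lies in one component. Monomials in unloaded components have coefficients free of $t$, so after summation they only alter the constant term. Therefore
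\[
\sum_{U\subseteq\cA}(p_U+q_Ut)\sum_\nu\wt(\nu)e^{t\sum\nu_\alpha w_\alpha}\prod_{\alpha\in U}\nu_\alpha=0\qquad(t\in\N),
\]
with $U$ of the listed kinds and constants $p_U,q_U$.

Shift $\nu_\alpha$ by one for $\alpha\in U$. The inner sum becomes a nonzero multiple of $e^{t\sum_{\alpha\in U}w_\alpha}Z_{\cA^U}(t)$. Here $\cA^U$ has activities $z_\omega e^{J_U(\omega)}$, where $J_U=\sum_{\alpha\in U}J_{\alpha\cdot}$.

The vector $J_U$ determines $U$. If it is nonzero on some negative site, take the earliest node $c$ with $J_U(c^-)\ne0$. Only the earliest $g$ with $g^+\in U$ contributes there, and the value $\beta_{gc}$ identifies $g$. Subtract the row of $g^+$ and repeat. What remains is zero or the row of one negative site, which identifies that site.

Hence the fields $\cA^U$ are pairwise non-isomorphic. If $F_0+tF_1=0$ for Dirichlet series $F_0,F_1$, then both vanish, by considering the leading exponent. Proposition \ref{key} thus gives $p_U=q_U=0$ for all $U$.

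The derivative of the joint law of $(X_O,X_{H^*})$ is obtained from the same polynomial without summing over $h_{H^*}$, so it vanishes too. Regard $H^*$ as observed and use induction.
\end{proof}

\begin{proof}[Proof of Theorems \ref{wilks} and \ref{power}]
Call $|V|+|E|$ the size of a network. By Theorem \ref{table}(i) and Corollary \ref{ident}, every $\theta\in\Theta$ with $\pi(\theta)=\pi(\theta^0)$ reduces to $\theta^0$. So it is isomorphic to $\theta^0$ or has larger size.

Let $\cG$ be a graph no larger than $\cG^0$ and different from it, even after relabelling hidden nodes. The compact set $\Theta(\cG)$ then has positive Kullback--Leibler distance from $\pi(\theta^0)$, and loses an amount of order $n$ in log-likelihood. A larger graph gains at most the log-likelihood ratio of the saturated multinomial, which is $O_p(1)$, and pays at least $\log n$. Hence $\hat\cG$ is consistent, and we may replace it by $\cG^0$.

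Under $H_0$, the points of $\Theta(\cG^0\cup F)$ with table $\pi(\theta^0)$ are relabellings of $\theta^0$ by automorphisms of $\cG^0$ fixing $O$. These automorphisms preserve $l$ and both parameter sets. By compactness, both maximizers can be chosen to converge to $\theta^0$ in probability.

Near $\theta^0$, acyclicity forces the coefficients in $F\setminus D^0$ to vanish. Locally the larger model is thus an open set, and the null model is a coordinate subspace of codimension $|D^0|$. The cell probabilities are positive and analytic. Their derivative is injective by Theorem \ref{table}(ii) and Lemma \ref{fisher}, so the information matrix is nonsingular.

The likelihood ratio theorem for smooth models with nonsingular information and consistent maximizers \citep[Theorem 16.7]{vdV98} now gives the central and noncentral limits. The matrix $\mathcal I$ is the Schur complement of the nuisance block of the information. Consistency of $\hat\cG$ carries over to local alternatives by contiguity. If $D^0=\emptyset$, the two local models coincide.

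At a fixed alternative, $\theta^0\in\Theta(\cG^0\cup F)$, while the compact set $\Theta(\cG^0\setminus F)$ contains no point with table $\pi(\theta^0)$. So $lr$ grows linearly in $n$. For a pathway this applies to each $lr_e$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{uniform}]
We have $E\|\hat\pi-\pi(\theta^0)\|_2^2\le1/n$. By Markov's inequality, $\|\hat\pi-\pi(\theta^0)\|_2\le(\alpha n)^{-1/2}$ with probability at least $1-\alpha$. On this event a true null hypothesis is not rejected.

On the same event, every $\theta$ with $\|\pi(\theta)-\hat\pi\|_2\le(\alpha n)^{-1/2}$ satisfies $\|\pi(\theta)-\pi(\theta^0)\|_2\le2(\alpha n)^{-1/2}$. By Theorem \ref{table}(iii), its coefficients on $F$ are within $C\{4/(\alpha n)\}^{\gamma/2}$ of the true ones. Under the stated alternatives no such $\theta$ satisfies $H_0$.
\end{proof}
\end{document}
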